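# Order Statistics for Graphical Models, Faster than Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to approximate ranks and order statistics in Markov networks of unbounded treewidth. On $n$ Boolean variables, sampling attains rank error $\epsilon 2^n$ in time proportional to $\epsilon^{-2}$. We show that this rate can be beaten on every pairwise network, whatever its graph and potentials: time $\epsilon^{-1.654}$ suffices, up to a factor polynomial in the input length. The proof rests on a general reduction from Monte Carlo estimation to exact inference. For any function and any fixed $k$, the accuracy of $T$ independent samples can be obtained from polynomially many exact sums over $k$ variables, each having about $T^{1/k}$ values. In particular, importance sampling with $T$ samples from a product proposal can be matched in time $T^{0.791}$ on pairwise networks and $T^{o(1)}$ on planar networks. The same bounds hold for ranks in networks with small integer energies. There, a better pairwise exponent would give a faster exact algorithm for Max-Cut.

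## 1 Introduction

We study two queries for probabilistic graphical models posed by Smith *et al.* [2017]. The **rank query** asks how many assignments are at most as probable as a given one. The **r-th order statistics query** asks for an assignment of rank $r$. Their answers describe the shape of a distribution and locate an explanation among its alternatives.

Our motivation is the comparison at the center of that work. Smith *et al.* give an elimination algorithm whose cost is exponential in the treewidth, and test it against uniform sampling at equal running time. It wins on sparse pairwise networks, and its advantage fades as edges are added. Sampling ignores the graph, and its error after time $t$ is of order $t^{-1/2}$. This raises the question of whether the factorization of a model is of any use once its graph is dense. We show that it is, even on the complete graph.

Rates better than sampling are known when dynamic programming applies. For independent models, the rank query is the knapsack counting problem [Gopalan *et al.*, 2011], and Tziavelis *et al.* [2023] approximate quantiles over acyclic joins. For general pairwise models, the query amounts to counting the solutions of a quadratic inequality. Work on that problem has aimed at removing randomness, at running times larger than that of sampling [De *et al.*, 2013; De and Servedio, 2014; Servedio and Tan, 2021]. Williams [2005] beats exhaustive search on pairwise problems with small integer weights, but his algorithm is exponential in $n$ at any accuracy. For the special case of 2-CNF formulas, Cardinal *et al.* [2017] beat rejection sampling. We know of no earlier algorithm for ranks in general pairwise networks that is polynomial in the input length and has an exponent of $1/\epsilon$ below 2.

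This paper has three contributions: (i) a reduction from Monte Carlo estimation of an arbitrary function to exact summation over a few large variables (Theorem 2); (ii) the running times in Table 1 (Theorems 3–5); and (iii) a converse, which shows that further gains in the middle column for pairwise networks, or any gain for general ternary networks, require faster exact optimization (Theorem 1).

| Networks | Time to match $T$ samples | Time for rank error $\epsilon 2^n$ |
|---|---|---|
| any (by sampling) | $T$ | $\epsilon^{-2}$ |
| pairwise, any graph | $T^{0.791}$ | $\epsilon^{-1.654}$ |
| $\chi$-colored primal graph | $T^{1-1/\chi+\delta}$ | $\epsilon^{-2\chi/(\chi+1)-\delta}$ |
| planar or minor-free | $T^{\delta}$ | $\epsilon^{-1-\delta}$ |

Table 1: Running times up to polynomial factors, for any fixed $\delta>0$. The middle column applies to partition functions with arbitrary potentials, and to ranks with small integer energies. The last column applies to both queries with arbitrary potentials.

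The estimators closest to ours also recombine samples. They draw $N$ values for each of $k$ blocks of variables and sum over all $N^k$ combinations by exact inference. Examples are AND/OR importance sampling [Gogate and Dechter, 2008], tensor Monte Carlo [Aitchison, 2019] and product-form estimators [Kuntz *et al.*, 2022]. Their variance is in general still of order $1/N$, as a function of the first block alone shows. We add signed corrections that bring the variance to order $1/N^k$ for every function and keep the product form.

The corrections come from iterating a telescoping identity familiar from the analysis of particle filters [Del Moral, 2004]. Products of differences also appear in multi-index Monte Carlo [Haji-Ali *et al.*, 2016], where the gain depends on regularity of the integrand. We need no regularity.

## 2 Preliminaries and Notation

A Markov network $M=\langle\mathcal X,\Phi\rangle$ has $n\ge2$ Boolean variables and potentials $\phi_1,\dots,\phi_m$. Each potential is a table of non-negative rationals over a subset of $\mathcal X$, its scope. We write $\Omega(U)$ for the assignments to $U\subseteq\mathcal X$, and $\Omega=\Omega(\mathcal X)$. An assignment $\omega$ has weight $\pi(\omega)=\prod_i\phi_i(\omega)$ and probability $\pi(\omega)/Z$, where $Z=\sum_\omega\pi(\omega)$.

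The *primal graph* joins two variables if they share a scope. $M$ is *pairwise* if every scope has at most two variables. $M$ is *integral* if $\phi_i=\lambda^{e_i}$ for a common $\lambda>1$ and tables $e_i$ of non-negative integers given in unary. Integral networks are the natural setting for pseudo-polynomial algorithms, and they include Max-Cut and $\pm J$ spin glasses.

Throughout, $q$ is a product distribution on $\Omega$ whose marginals are finite binary fractions, and $q_U$ is its marginal on $U$. Let $U\subseteq W$, let $\nu$ be a signed measure on $\Omega(U)$, and let $g:\Omega(W)\to\mathbb C$. We define a function on $\Omega(W\setminus U)$ by
$$(\nu g)(y)=\sum_{x\in\Omega(U)}\nu(x)\,g(x,y).$$
When $U=W$ this is a number. We put $\|g\|^2=q_W|g|^2$. The symbol $\mathbb E$ refers to the random choices of an algorithm.

The notation $O^*(\cdot)$ hides a factor polynomial in the input length and in the logarithms of the other parameters. We fix $\tau=2.372$. Two $N\times N$ matrices can be multiplied in $O(N^\tau)$ ring operations by a recursive bilinear algorithm with rational coefficients [Alman *et al.*, 2025]. Any other valid exponent may replace $\tau$ below.

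### 2.1 The Queries and the Sampling Baseline

Let $F(\omega)$ be the fraction of assignments of weight at most $\pi(\omega)$, so that the rank of $\omega$ is $2^nF(\omega)$. Let $F^-(\omega)$ be the fraction of strictly smaller weight.

**Definition.** An assignment $\omega$ is an *$\epsilon$-approximate $r$-th order statistic* if
$$F^-(\omega)-\epsilon\le r/2^n\le F(\omega)+\epsilon.$$

**Definition.** An estimator $\hat\mu$ of $qf$ *matches $T$ samples* if
$$\mathbb E|\hat\mu-qf|^2\le \mathrm{Var}_q(f)/T.$$

The right side is exactly the mean squared error of an average of $T$ independent samples. For ranks, $q$ is uniform and $f$ is an indicator, so the bound is $F(\omega)(1-F(\omega))/T$. A matching estimator must therefore also compete at extreme ranks, where sampling is most accurate.

## 3 Computational Complexity of Matching the Sampling Baseline

We first identify the best speedup one can expect. In Max-$d$-CSP, we are given constraints on at most $d$ Boolean variables each, and must satisfy as many as possible.

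**Theorem 1.** *Fix $d\ge2$ and $\theta>0$. Suppose that, in integral networks with scopes of size at most $d$, an estimator of $F(\omega)$ matching $T$ samples can be computed in time $O^*(T^\theta)$ for every $T$. Then Max-$d$-CSP has a randomized $O^*(2^{\theta n})$-time algorithm.*

*Proof.* Let $e_i$ be the indicator of the $i$-th constraint, and take $T=4\cdot2^n$. If $\omega$ is optimal, then $F(\omega)=1$, and the estimate equals 1 with probability one. Otherwise $1-F(\omega)\ge2^{-n}$. By Chebyshev's inequality, the estimate then equals 1 with probability at most $1/(T(1-F(\omega)))\le1/4$. Repetition gives a reliable test of whether an assignment better than $\omega$ exists. The test also applies after some variables are fixed to their values in $\omega$.

Suppose a better assignment exists. Fix each variable in turn to its value in $\omega$, and release it again if no better assignment remains. At the end, some better assignment agrees with $\omega$ on all fixed variables. It must disagree on all released ones, so we have found it. At most $m$ such improvements reach an optimum. □

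The best exponent we know for Max-Cut is one third of the matrix multiplication exponent [Williams, 2005]. For Max-3-SAT we know of none below 1. The natural target is thus $\theta=\tau/3$ for pairwise networks, and larger scopes call for some restriction on the graph. The next two sections reach this target.

## 4 Reducing Sampling to Exact Inference

This section applies to arbitrary functions. Fix a sample size $N$. Let $U=(u_1,\dots,u_\ell)$ be an ordered set of variables, and let $U_j=\{u_1,\dots,u_j\}$. Draw $\xi^1,\dots,\xi^N$ independently from $q_U$. Let $P_j$ be the empirical distribution of their restrictions to $U_j$, with $P_0=1$.

**Definition.** For $1\le j\le\ell$, the *correction with pivot $u_j$* is the signed measure on $\Omega(U_j)$ given by
$$C_j=P_{j-1}\otimes q_{u_j}-P_j.$$

The correction records the error made by sampling $u_j$ instead of summing over it. It has total mass zero and is supported on at most $2N$ points.

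**Lemma 1.** *We have $\mathbb EP_\ell=q_U$, $\mathbb EC_j=0$, and*
$$q_U=P_\ell+\sum_{j=1}^{\ell}C_j\otimes q_{U\setminus U_j}.\tag{1}$$
*Moreover, for every $W\supseteq U$ and every fixed $g:\Omega(W)\to\mathbb C$,*
$$\mathbb E\|P_\ell g\|^2\le\|g\|^2,\qquad \mathbb E\|C_jg\|^2\le\|g\|^2/N.\tag{2}$$

*Proof.* The expectations follow from $\mathbb EP_j=q_{U_j}$. The $j$-th summand in Eq. (1) equals $P_{j-1}\otimes q_{U\setminus U_{j-1}}-P_j\otimes q_{U\setminus U_j}$, so the sum telescopes to $q_U-P_\ell$.

The first bound in Eq. (2) is Jensen's inequality. For the second, fix $y\in\Omega(W\setminus U_j)$ and write
$$(C_jg)(y)=\frac1N\sum_{a=1}^N\Big[(q_{u_j}g)(\xi^a_{U_{j-1}},y)-g(\xi^a_{U_j},y)\Big].$$
The summands are independent. Each is the difference between a conditional expectation of $g(\xi^a_{U_j},y)$ and that variable itself. It therefore has mean zero and second moment at most $q_{U_j}|g(\cdot,y)|^2$. Averaging over $y$ gives the bound. □

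Eq. (1) is exact, but its right side still contains expectations over many variables. Each of them is multiplied by a correction, which is already small, so it can be estimated less accurately. Algorithm 1 applies this observation recursively. The rule that selects $U$ in line 4 may be any function of $W$.

**Algorithm 1** CORRECT$(W,k)$

```
1: Input: a set W of variables, an order k ≥ 1
2: Output: a signed measure Q_k(W) on Ω(W), as a sum of products
3: if W = ∅ then return 1
4: select a nonempty ordered set U = (u_1, ..., u_ℓ) ⊆ W
5: draw N fresh samples from q_U and form P_ℓ, C_1, ..., C_ℓ
6: Q = P_ℓ ⊗ CORRECT(W \ U, k)
7: if k ≥ 2 then
8:     for j = 1, ..., ℓ do
9:         Q = Q + C_j ⊗ CORRECT(W \ U_j, k − 1)
10: return Q
```

**Theorem 2.** *Let $Q=Q_k(\mathcal X)$. For every $f:\Omega\to\mathbb C$, the estimator $Qf$ of $qf$ is unbiased, and*
$$\mathbb E|Qf-qf|^2\le\binom{n}{k-1}\frac{\mathrm{Var}_q(f)}{N^k}.$$
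*In particular, $Qf$ matches $T$ samples when $N=\lceil nT^{1/k}\rceil$.*

*Proof.* The recursive calls are independent of each other and of the samples in line 5. By Lemma 1 and induction, $Q_k(W)$ has total mass 1 and expectation $q_W$. Hence $\Delta_k(W)=q_W-Q_k(W)$ has total mass zero and expectation zero.

We prove by induction on $w=|W|$ that, for all $k\ge1$ and all $g:\Omega(W)\to\mathbb C$,
$$\mathbb E|\Delta_k(W)g|^2\le\binom{w}{k-1}N^{-k}\|g\|^2.\tag{3}$$
For $w=0$ the left side is zero. Let $w\ge1$.

*Case $k=1$.* Put $\bar g=q_{W\setminus U}\,g$, a function of the variables in $U$. Since $\Delta_1(W\setminus U)$ has mass zero,
$$\Delta_1(W)g=(q_U-P_\ell)\bar g+\Delta_1(W\setminus U)\big(P_\ell(g-\bar g)\big).$$
The second term has mean zero given the samples in line 5, so the two terms are orthogonal. The first has second moment at most $\|\bar g\|^2/N$. By induction and Eq. (2), the second has second moment at most $\|g-\bar g\|^2/N$. These bounds sum to $\|g\|^2/N$.

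*Case $k\ge2$.* Multiply Eq. (1) by $q_{W\setminus U}$ and subtract the output of the algorithm. This gives
$$\Delta_k(W)g=\Delta_k(W\setminus U)(P_\ell g)+\sum_{j=1}^\ell\Delta_{k-1}(W\setminus U_j)(C_jg).$$
Given the samples in line 5, these terms are independent and have mean zero, so their second moments add. Apply the induction hypothesis conditionally on those samples, and then apply Eq. (2):
$$\mathbb E|\Delta_k(W)g|^2\le\left[\binom{w-\ell}{k-1}+\sum_{j=1}^\ell\binom{w-j}{k-2}\right]N^{-k}\|g\|^2.$$
By Pascal's rule the bracket equals $\binom{w}{k-1}$, which proves Eq. (3).

The theorem follows by taking $W=\mathcal X$ and $g=f-qf$. □

Expanding the recursion writes $Q$ as a sum of *terms* $\nu_1\otimes\dots\otimes\nu_b$. The factors of a term are defined on the *blocks* of a partition of $\mathcal X$. Each factor is an empirical distribution or a correction, and so is a weighted list of at most $2N$ assignments. We use two selection rules.

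- The *interval rule* fixes an ordering of $\mathcal X$ and takes $U=W$ in that order.
- The *component rule* takes $U$ to be a connected component of the primal graph restricted to $W$, in breadth-first order.

**Proposition 1.** *$Q$ has at most $(n+1)^{k-1}$ terms, each containing at most $k-1$ corrections. They can be listed in time $O^*(N)$ per term. Under the interval rule, a term has at most $k$ blocks, and all are intervals. Under the component rule, every block is connected, and no two empirical blocks of a term are adjacent.*

*Proof.* Each correction lowers $k$ by one, so a term has at most $k-1$ pivots. Their sequence determines the term: a call follows line 9 if the next pivot lies in $U$, and line 6 otherwise. There are at most $(n+1)^{k-1}$ such sequences. Every call lies on the path of some term, and each path has at most $n+1$ calls, which gives the time bound.

Under the interval rule, an empirical block uses all remaining variables, so a term has at most one. Under the component rule, every prefix of a breadth-first order is connected. An empirical block is an entire component of $W$, so it has no neighbor in any later block. □

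**Corollary 1.** *Fix $k$ and $\theta\ge1/k$. Suppose that, for every partition of $\mathcal X$ into at most $k$ blocks, $f$ can be summed over a product of weighted lists of length $N$ in time $O^*(N^{\theta k})$. Then $T$ samples of $f$ can be matched in time $O^*(T^\theta)$.*

*Proof.* Use the interval rule with $N=\lceil nT^{1/k}\rceil$ and sum each term exactly. □

This does not conflict with lower bounds for black-box sampling. The support of $Q$ may contain more than $T$ points. The saving comes from summing over them without visiting each one.

## 5 Estimating Partition Functions and Ranks in Integral Networks

For the rest of the paper, $M$ belongs to one of the following classes, and $\theta$ denotes the exponent of that class. The integer $\chi$, the graph $H$ and the number $\delta>0$ are constants, with $\delta$ small enough that $\theta<1$.

- **(A)** $M$ is pairwise, and $\theta=\tau/3$.
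- **(B)** The primal graph is given with a proper $\chi$-coloring, and $\theta=1-1/\chi+\delta$.
- **(C)** The primal graph excludes $H$ as a minor, and $\theta=\delta$.

Class (B) covers all networks whose primal graph has bounded degree, and class (C) covers all planar ones.

**Lemma 2.** *For each $T\ge1$, there are a selection rule and an order $k$ for which the following holds with $N=\lceil nT^{1/k}\rceil$. Let $\psi_1,\psi_2,\dots$ be tables, each over a scope of $M$ or a single variable. Let their entries be monomials $cz^e$, where $c$ has rational real and imaginary parts and $e\ge0$ is an integer. Suppose the largest exponents of the tables sum to at most $K$. Then the polynomial $Q(\prod_i\psi_i)$ in $z$ can be computed exactly in time $O^*((K+1)T^\theta)$.*

*Proof.* We choose $k$ constant, so there are polynomially many terms. Consider one term. Treat each block as a single variable whose values are the entries of its list, and treat the list weights as a unary table. The primal graph of this new network is contained in the *quotient graph*, obtained from the primal graph of $M$ by identifying the variables in each block. We first count ring operations.

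*Class (A).* Use the interval rule with $k=3$, and add empty blocks if there are fewer than three. Each table involves at most two blocks. Assign it to a pair of blocks containing those it involves, and multiply together the tables assigned to each pair. This produces three matrices $A_{12},A_{23},A_{31}$ of dimensions at most $2N$, in $O^*(N^2)$ operations. As in Williams [2005], the required sum is
$$\operatorname{trace}(A_{12}A_{23}A_{31}).$$
It takes $O(N^\tau)=O^*(T^{\tau/3})$ operations.

*Class (B).* Use the interval rule with $k=\lceil2/\delta\rceil$, listing the color classes one after another. Of the $b\le k$ blocks, at most $\chi-1$ contain more than one color. Hence at least $(b-\chi+1)/\chi$ blocks lie within one color class, and no table involves two of them.

There are at most $(1-1/\chi)(k+1)$ other blocks. Enumerate their values. For each choice, the remaining sum factorizes over single blocks and takes $O^*(N)$ operations. The total is $O^*(N^{(1-1/\chi)k+2})=O^*(T^\theta)$.

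*Class (C).* Use the component rule. Blocks are connected, so the quotient graph is a minor of the primal graph and also excludes $H$. By Proposition 1, its correction blocks form a vertex cover of size at most $k-1$.

Taking minors cannot increase the size of a minimum vertex cover, and the $s\times s$ grid has a matching of size $\lfloor s^2/2\rfloor$. So the quotient graph has no $s\times s$ grid minor with $s\ge\sqrt{2k}$. Demaine and Hajiaghayi [2008] prove that, for a constant $c_H$, every $H$-minor-free graph of treewidth at least $c_Hs$ has an $s\times s$ grid minor. The quotient graph therefore has treewidth $O(\sqrt k)$.

A tree decomposition of width $O(\sqrt k)$ can be found in time $2^{O(\sqrt k)}\mathrm{poly}(n)$ [Robertson and Seymour, 1995]. Variable elimination [Dechter, 1999] then takes $O^*((2N)^{O(\sqrt k)})$ operations. For a large enough constant $k$, this is $O^*(T^\delta)$.

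*Bit complexity.* Every intermediate value is a polynomial of degree at most $K$. After denominators are cleared, its coefficients have length polynomial in the input length and $\log N$. This includes the matrix multiplication, whose recursion has depth $O(\log N)$. With fast polynomial multiplication, each ring operation takes time $O^*(K+1)$. □

**Theorem 3.** *Let $M$ be in class (A), (B) or (C). In time $O^*(T^\theta)$, one can compute unbiased estimators matching $T$ samples for:*

1. *the partition function $Z$, relative to importance sampling from any product proposal $q$ of full support;*
2. *the normalized ranks $F(\omega)$ and $F^-(\omega)$, if $M$ is integral.*

*Proof.* For the first claim, importance sampling averages $f=\pi/q$. This is a product of the potentials and $n$ unary tables, so Lemma 2 with $K=0$ computes $Qf$.

For the second, let $q$ be uniform and $\psi_i=z^{e_i}$. Then $K$ is at most the input length. The coefficient of $z^c$ in $Q(\prod_i\psi_i)$ is the $Q$-measure of the event $\sum_ie_i=c$. Adding the appropriate coefficients gives $Qf$ for either rank indicator $f$.

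In both cases Theorem 2 bounds the error. □

Together with Theorem 1, the result for class (A) recovers the exact running time of Williams [2005]. Its exponent cannot be lowered without improving his.

In class (C), $k$ may grow with $T$. The proof gives time $O^*((n+1)^k(2N)^{O(\sqrt k)})$ uniformly in $k$. For $T\ge2$, the choice $k=\lceil(\log T/\log n)^{2/3}\rceil$ turns this into
$$O^*\Big(\exp\big(O((\log T)^{2/3}(\log n)^{1/3})\big)\Big).$$

Lemma 2 also allows complex tables. If they are pairwise and their entries have modulus at most 1, the mean of their product can be estimated to within $\epsilon$ in time $O^*(\epsilon^{-1.582})$. Such means include the amplitudes of the commuting quantum circuits with two-qubit gates studied by Bremner *et al.* [2016].

## 6 Estimating Ranks with Arbitrary Potentials

With arbitrary potentials, there may be exponentially many distinct weights. Coarse quantization does not control rank error, because most assignments can fall into one bin. We instead express the rank through equations, and approximate the equations by congruences. In this section $q$ is uniform.

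**Theorem 4.** *Let $M$ be in class (A), (B) or (C), with arbitrary non-negative rational potentials. For $0<\epsilon<1$, unbiased estimators of $F(\omega)$ and $F^-(\omega)$ with mean squared error at most $\epsilon^2$ can be computed in time*
$$O^*\big(\epsilon^{-2/(2-\theta)}\big).$$
*For pairwise networks the exponent is $6/(6-\tau)<1.654$.*

We prove the theorem through two lemmas. Scaling a potential does not change ranks, so we may assume that all entries are integers.

**Definition.** A *local sum* is a function $g=c+\sum_{i=1}^m g_i$, where $c$ is an integer and $g_i$ is an integer table over the scope of $\phi_i$.

The first lemma uses a known conversion of an inequality into equations [Vassilevska and Williams, 2009; Hansen and Podolskii, 2010]. We include a proof that covers ties and zero entries.

**Lemma 3.** *Given an integer $v\ge0$, one can compute in polynomial time local sums $g^{(1)},\dots,g^{(s)}$ such that*
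$$\mathbf 1[\pi>v]=\sum_{a=1}^s\mathbf 1[g^{(a)}=0].$$

*Proof.* Let $B\ge0$ be the least integer with $2^B\ge v$ and $2^B\ge\prod_i\max(1,\max\phi_i)$. Replace each zero entry by $2^{-B-1}$, obtaining potentials $\phi_i'$ with product $\pi'$. If $\pi\le v$ then $\pi'\le v+\frac12$, and if $\pi>v$ then $\pi'\ge v+1$.

The natural logarithms of these two bounds differ by at least $1/(2v+2)\ge2^{-B-2}$. Let $\alpha$ be their midpoint, and let $D=2^{B+4}(m+1)$. Compute integer tables $h_i$ within 1 of $D\ln\phi_i'$, and an integer $t$ within 1 of $D\alpha$. Every value of $D\ln\pi'$ is at distance at least $2(m+1)$ from $D\alpha$, while the rounding errors total at most $m+1$. Hence
$$\pi>v\iff\sum_ih_i\ge t.$$
Shift the $h_i$ and $t$ so that all $h_i\ge0$. If $t\le0$, the single equation $0=0$ suffices. Assume $t\ge1$.

Let $L$ be the largest bit length of an entry of the $h_i$. Define
$$S_j=\sum_i\lfloor h_i/2^j\rfloor,\qquad R_j=S_j-2S_{j+1}\in\{0,\dots,m\}.$$
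The sequence $2^jS_j$ is non-increasing. It equals $\sum_ih_i$ at $j=0$ and vanishes at $j=L$. So $\sum_ih_i\ge t$ holds exactly when some $j<L$, necessarily unique, satisfies
$$2S_{j+1}<t/2^j\le2S_{j+1}+R_j.$$
For each $j$, this says that $(S_{j+1},R_j)$ belongs to an explicit set of at most $(m+1)^2$ integer pairs $(x,y)$ with $0\le y\le m$. Equality with one such pair is the single equation
$$(m+1)S_{j+1}+R_j-(m+1)x-y=0,$$
whose left side is a local sum. □

It remains to estimate the probability that a local sum vanishes. A larger modulus approximates the equation better, but costs more in Lemma 2. Algorithm 2 balances these effects by the multilevel method [Giles, 2008].

**Algorithm 2** Estimate the Probability of an Equation

```
1: Input: a local sum g, a power of two L with |g| < 2^L, 0 < η < 1
2: Output: an estimate of the fraction of assignments with g = 0
3: J = ⌈ (2(1−θ)/(2−θ)) · log2(1/η) ⌉;  f_0 = 1;  μ = 1
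4: for j = 1, ..., J do
5:     choose p_j uniformly among the first L·2^j primes
6:     let f_j be the indicator that p_j divides g
7:     T_j = ⌈ 2^(−j) η^(−2) ⌉
8:     build a fresh Q matching T_j samples, as in Lemma 2
9:     μ = μ + Q f_j − Q f_(j−1)
10: add to μ the average of 1[g = 0] − f_J over T_J uniform samples
11: return μ
```

**Lemma 4.** *Algorithm 2 is unbiased and has mean squared error at most $(3J+1)\eta^2$. With $L$ polynomial in the input length, it runs in time $O^*(\eta^{-2/(2-\theta)})$.*

*Proof.* Let $f=\mathbf 1[g=0]$. For every choice of primes,
$$f=1+\sum_{j=1}^J(f_j-f_{j-1})+(f-f_J).$$
Given the primes, the algorithm estimates the means of these summands independently and without bias. Its output is therefore unbiased, and the mean squared errors add.

A nonzero value of $g$ has at most $L$ distinct prime divisors. So at any fixed assignment, $f_j\ne f$ with probability at most $2^{-j}$. This also holds for $j=0$. Consequently,
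$$\mathbb E\|f_j-f_{j-1}\|^2\le3\cdot2^{-j},\qquad\mathbb E\|f-f_J\|^2\le2^{-J}.$$
By Theorem 2, level $j$ contributes at most $3\cdot2^{-j}/T_j\le3\eta^2$. Line 10 contributes at most $\eta^2$.

We turn to the running time. The primes available at level $j$ have size $O^*(2^j)$, and a sieve lists them in time $O^*(2^j)$. To compute $Qf_j$, apply Lemma 2 to the tables $z^{g_i\bmod p_j}$, for which $K\le mp_j$. Then add the coefficients whose exponents are congruent to $-c$ modulo $p_j$. The same method computes $Qf_{j-1}$ for $j\ge2$, and $Qf_0=1$.

Since $2^J\le2\eta^{-2}$, we have $T_j=O(2^{-j}\eta^{-2})$. The total time is
$$O^*\Big(\sum_{j=1}^J2^jT_j^\theta+T_J\Big)=O^*\big(2^{J(1-\theta)}\eta^{-2\theta}+2^{-J}\eta^{-2}\big).$$
By the choice of $J$, both summands are $O(\eta^{-2/(2-\theta)})$. □

*Proof of Theorem 4.* For $F(\omega)$, take $v=\pi(\omega)$. For $F^-(\omega)$, take $v=\pi(\omega)-1$, unless $\pi(\omega)=0$, in which case the answer is 0. Apply Lemma 3, run Algorithm 2 independently on each of the $s$ equations, and subtract the sum of the outputs from 1.

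The result is unbiased and has mean squared error at most $s(3J+1)\eta^2$. Here $s$ is polynomial in the input length and $J=O(1+\log(1/\eta))$. So the error is at most $\epsilon^2$ for some $\eta$ with $1/\eta=O^*(1/\epsilon)$. □

## 7 Finding an Assignment of a Given Rank

A small random sample already contains a good answer to the order statistics query. Theorem 4 lets us recognize it.

**Theorem 5.** *Let $M$ be in class (A), (B) or (C), let $1\le r\le2^n$, and let $0<\epsilon<1$. With probability at least $1-2^{-n}$, an $\epsilon$-approximate $r$-th order statistic can be found in time $O^*(\epsilon^{-2/(2-\theta)})$. For integral pairwise networks, time $O^*(\epsilon^{-2\tau/3})$ suffices.*

*Proof.* Put $\rho=r/2^n$. Draw $\lceil2(n+1)/\epsilon\rceil$ uniform candidates and sort them by weight.

For the analysis, view a candidate $\omega$ as entry $\lceil2^nu\rceil$ of the sorted list of all assignments, where $u$ is uniform on $(0,1]$. Then $F^-(\omega)<u\le F(\omega)$. The event $|u-\rho|\le\epsilon/2$ has probability at least $\epsilon/2$. Hence, except with probability $e^{-n-1}$, some candidate $\omega^*$ satisfies
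$$F(\omega^*)\ge\rho-\epsilon/2,\qquad F^-(\omega^*)\le\rho+\epsilon/2.$$

Run binary search on the candidates. At the current candidate $\omega$, compute estimates $\hat F$ and $\hat F^-$ within $\epsilon/4$ of $F(\omega)$ and $F^-(\omega)$. To do so, apply Theorem 4 with error $\epsilon/8$ and take the median of $O(n+\log(1/\epsilon))$ runs. All estimates in the search are then accurate except with probability $2^{-n-1}$. There are three cases.

1. If $\hat F<\rho-3\epsilon/4$, then $F(\omega)<F(\omega^*)$. Discard $\omega$ and all earlier candidates.
2. Otherwise, if $\hat F^->\rho+3\epsilon/4$, then $F^-(\omega)>F^-(\omega^*)$. Discard $\omega$ and all later candidates.
3. Otherwise, $F(\omega)\ge\rho-\epsilon$ and $F^-(\omega)\le\rho+\epsilon$. Return $\omega$.

The search never discards $\omega^*$, so it ends in the third case with a valid answer. Drawing and sorting the candidates takes time $O^*(1/\epsilon)$, and the search needs logarithmically many estimates. Since $2/(2-\theta)\ge1$, the first time bound follows. For integral pairwise networks, use Theorem 3 with $T=\lceil64/\epsilon^2\rceil$ in place of Theorem 4. □

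## 8 Conclusion

We have shown that large treewidth does not force order statistics to be computed at the Monte Carlo rate. On every pairwise network, rank error can be made to decrease as $t^{-0.604}$ in the running time $t$, up to a factor polynomial in the input length. The underlying reduction converts a polynomial saving in exact inference over a few large variables into a polynomial saving over sampling.

These results are asymptotic, and we report no experiments. Strassen's algorithm already gives $\theta<0.94$ for pairwise networks, but the polynomial overhead means that any practical gain would require high accuracy or a high-variance importance sampler. We do not know whether the exponent $1.654$ is optimal. We also do not know whether additive error $\epsilon$ can be reached in time $\epsilon^{-2+\Omega(1)}$ on dense ternary networks, since Theorem 1 concerns only estimators that match sampling at all ranks.
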